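# Optimum Process Scheduling for Big-Small Multi-core Systems by One Interpolation

Claude

*Autonomous unpublished manuscript*

*Abstract*— Chen and Tsay gave an algorithm that minimizes the completion time of $N$ processes on $C$ cores of two types in $O(NC+C^2+(N+C)\log N)$ time. In their model the processes are independent, sequential and available at time zero, each has a known constant speed on each core type, and preemption and migration are free. We give a short, self-contained proof of their result in the same model. Above a trivial lower bound, a deadline can be met exactly when $N+2$ explicit inequalities hold, and these are affine in the deadline between consecutive input times. A binary search and one linear interpolation therefore give the exact optimum. The algorithm uses $O(N\log N)$ arithmetic operations and comparisons, whatever the number of cores.

## 1. INTRODUCTION

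A big-small multi-core chip has two types of cores that run the same code at different speeds. The benefit of a big core varies from process to process. It is measured by the *scaling factor* (SF), the small-core execution time divided by the big-core execution time. A natural scheduler fills the big cores in decreasing SF order until the two types are equally loaded.

| | $P_1$ | $P_2$ | $P_3$ |
|---|---|---|---|
| Big-core time $b_k$ | 3 | 6 | 2 |
| Small-core time $s_k$ | 9 | 12 | 2 |
| SF $F_k=s_k/b_k$ | 3 | 2 | 1 |

Table 1: Three processes for one big and one small core.

This rule can fail because a process cannot use two cores at once. For Table 1 it loads both cores to $20/3$, but the two parts of $P_2$ take $25/3$ in total. The true optimum is $7$. Chen and Tsay [1] repair such assignments by repeatedly trading work between the core types, and obtain an optimum schedule in $O(N\log N)$ time for a fixed number of cores. We prove their result in the following form.

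**Theorem.** *Suppose $N\ge1$ independent sequential processes, all available at time zero, are to run on $B\ge1$ big and $S\ge1$ small cores, with free preemption and migration. Process $P_k$ runs at constant speed on each type, needing time $b_k>0$ on a big core or $s_k>0$ on a small core. Then a schedule of minimum completion time $t^*$ can be computed with $O(N\log N)$ arithmetic operations and comparisons, independently of $B$ and $S$. In this schedule, all but at most one of the processes that use both core types run throughout $[0,t^*)$.*

We assume neither $F_k\ge1$, nor distinct SFs, nor $N\ge B+S$.

Our proof has no repair phase. A deadline confines the big-core fraction of each process to an interval, and what remains is a question about two loads. Its answer is a list of inequalities whose weights are the SFs. These weights do not depend on the deadline, so we can solve the inequalities for the deadline directly.

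Section 2 reviews earlier work and credits the ideas we reuse. Section 3 contains the whole proof, Section 4 works through Table 1, and Section 5 concludes.

## 2. RELATED WORK

McNaughton [2] solved the problem for identical cores by his wrap-around rule. Lawler and Labetoulle [3] solved it for arbitrary unrelated processors by linear programming, which does not by itself give the bound above. For $B=S=1$, Gonzalez, Lawler and Sahni [4] gave a linear-time algorithm.

Chen and Tsay [1] build up to the general case through two special cases. Their algorithm maintains the set of longest-running processes, lowers it by trades, tracks the next longest process in a red-black tree, and stops in one of three configurations. They treat $N<B+S$ separately.

The other closest work is that of Chwa, Seo, Lee and Shin [5] on real-time scheduling. In our terms it solves the problem for a *given* deadline. Their Hetero-Split finds a feasible assignment in $O(N\log N)$ time, and their Hetero-Wrap, reproduced in [6], turns it into a schedule. Bisection on the deadline then approximates $t^*$, at a cost that grows with the precision.

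Several of our ingredients are known.

- As we recall it, Hetero-Split also starts from the fractions forced by the deadline and then moves work in SF order. That move is Dantzig's fractional knapsack rule [7].
- Without the per-process constraints, the weighted inequalities below reduce to the known area bound [8, Theorem 4.1]. Their necessity is an instance of weak duality.
- The layout in Lemma 2 is that of [5] and [1]. We place both core types on one line, so that one translation verifies it.
- Searching among breakpoints before solving on the last interval is a standard device in parametric optimization; compare [9].

Our contribution is the criterion of Lemma 1, in which the deadline is an explicit parameter, and the resulting formula (4) for the optimum. Together they replace the trading procedure of [1] and its case analysis. No cited result is used in the proof.

## 3. EXACT OPTIMUM SOLUTIONS

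A *schedule* is a finite list of pieces, each running one process on one core during a half-open time interval. Pieces that share a core or a process must not overlap in time. If $P_k$ does the fraction $x_k\in[0,1]$ of its work on big cores, it spends

$$p_k=b_kx_k \ \text{ on big cores}, \qquad q_k=s_k(1-x_k)\ \text{ on small cores}.$$

A deadline $t$ is *feasible* if some schedule completes every process by time $t$. Any deadline later than a feasible one is feasible. Put

$$t_{\rm lo}=\max_k\min(b_k,s_k),\qquad t_{\rm hi}=\sum_k\max(b_k,s_k).$$

No deadline below $t_{\rm lo}$ is feasible, because $p_k+q_k\ge\min(b_k,s_k)$. The deadline $t_{\rm hi}$ is feasible using a single core.

For a given $t$, define the excess loads of an assignment $x\in[0,1]^N$ by

$$X(x)=\sum_k b_kx_k-Bt,\qquad Y(x)=\sum_k s_k(1-x_k)-St.$$

The assignment of any schedule that meets the deadline $t$ satisfies

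$$p_k+q_k\le t\ \text{ for all } k,\qquad X(x)\le0,\qquad Y(x)\le0. \tag{1}$$

Call $P_k$ *split* if $0<x_k<1$, and *tight* if $p_k+q_k=t$. Call $x$ *regular* if at most one split process is not tight. Number the processes so that $F_1\ge\dots\ge F_N$, breaking ties arbitrarily.

### A. Testing a Deadline

Fix $t\ge t_{\rm lo}$. The values $x_k\in[0,1]$ with $p_k+q_k\le t$ form a nonempty interval $[\ell_k,u_k]$, where

$$\ell_k=\begin{cases}\dfrac{s_k-t}{s_k-b_k}&\text{if } t<s_k,\\[2mm] 0&\text{otherwise,}\end{cases}\qquad u_k=\begin{cases}\dfrac{t-s_k}{b_k-s_k}&\text{if } t<b_k,\\[2mm] 1&\text{otherwise.}\end{cases} \tag{2}$$

The denominators are positive where they are used, since $t\ge\min(b_k,s_k)$. At either endpoint of its interval, $P_k$ is unsplit or tight.

For $0\le j\le N$, let

$$v^j=(u_1,\dots,u_j,\ell_{j+1},\dots,\ell_N).$$

Define $N+2$ functions of $t$ by

$$g_0(t)=X(v^0),\qquad g_j(t)=F_jX(v^j)+Y(v^j)\quad(1\le j\le N),\qquad g_{N+1}(t)=Y(v^N). \tag{3}$$

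**Lemma 1.** *Let $t\ge t_{\rm lo}$. If some assignment satisfies (1), then $g_j(t)\le0$ for all $j$. Conversely, if $g_j(t)\le0$ for all $j$, then some regular assignment satisfies (1).*

*Proof.* Let $x$ satisfy (1), so that $\ell_k\le x_k\le u_k$ for all $k$. Since $X$ increases and $Y$ decreases in each coordinate, $g_0(t)\le X(x)\le0$ and $g_{N+1}(t)\le Y(x)\le0$. For $1\le j\le N$,

$$F_jX(x)+Y(x)-g_j(t)=\sum_k b_k\,(F_j-F_k)\,(x_k-v^j_k)\ \ge\ 0,$$

because both bracketed factors are nonpositive for $k\le j$ and nonnegative for $k>j$. Hence $g_j(t)\le F_jX(x)+Y(x)\le0$.

Conversely, suppose all $g_j(t)\le0$. If $X(v^N)\le0$, take $x=v^N$, for which $Y(x)=g_{N+1}(t)\le0$. Otherwise, since $X(v^0)\le0$, there is a $j$ with $X(v^{j-1})\le0<X(v^j)$. Obtain $x$ from $v^j$ by lowering coordinate $j$ by $X(v^j)/b_j$. This coordinate stays in $[\ell_j,u_j]$, because $X(v^j)\le X(v^j)-X(v^{j-1})=b_j(u_j-\ell_j)$. Moreover,

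$$X(x)=0,\qquad Y(x)=Y(v^j)+F_jX(v^j)=g_j(t)\le0.$$

In both cases (1) holds, and at most one coordinate is not an endpoint of its interval. So $x$ is regular. ∎

### B. Placing the Processes on the Cores

**Lemma 2.** *Every regular assignment satisfying (1) is realized by a schedule that meets the deadline $t$.*

*Proof.* Number the small cores $-S,\dots,-1$ and the big cores $0,\dots,B-1$. Let the point $z\in[-St,Bt)$ stand for core $\lfloor z/t\rfloor$ at time $z\bmod t$.

Take the tight processes first, then the non-tight split process if there is one, then the rest. We grow an occupied interval $[-q,p)$, starting from $p=q=0$. In its turn, $P_k$ receives

$$[p,\;p+p_k)\qquad\text{and}\qquad[-q-q_k,\;-q),$$

and we add $p_k$ to $p$ and $q_k$ to $q$. By (1), all these intervals lie in $[-St,Bt)$. They are disjoint, so no core is used twice at once, and each process gets its required time on each type.

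It remains to check that no process receives two points congruent modulo $t$. An unsplit process receives one half-open interval of length at most $t$, so it does not. A split process is preceded only by tight ones, so at its turn $p+q$ is a multiple of $t$. Translating its left interval by $p+q$ preserves residues and gives $[p-q_k,p)$. This abuts its right interval, and together they form a half-open interval of length $p_k+q_k\le t$. ∎

Lemmas 1 and 2 give an exact criterion:

$$\text{a deadline } t\ge t_{\rm lo} \text{ is feasible}\iff g_j(t)\le0\ \text{ for } j=0,\dots,N+1. \tag{$*$}$$

### C. Locating the Optimum

If $t_{\rm lo}$ is feasible, then $t^*=t_{\rm lo}$. Otherwise, sort the set $K$ consisting of $t_{\rm lo}$, $t_{\rm hi}$, and all the $b_k$ and $s_k$ between them. Its first element is infeasible and its last is feasible. Binary search with $(*)$ therefore finds consecutive elements $a<c$ of $K$ with $a$ infeasible and $c$ feasible.

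**Lemma 3.** *In this case the least feasible deadline exists and equals*

$$t^*=a+(c-a)\max_{j:\;g_j(a)>0}\ \frac{g_j(a)}{g_j(a)-g_j(c)}. \tag{4}$$

*Proof.* No $b_k$ or $s_k$ lies strictly between $a$ and $c$. The two branches of each formula in (2) agree where they meet, so every $\ell_k$ and $u_k$ is affine in $t$ on $[a,c]$. By (3), so is every $g_j$.

By $(*)$, all $g_j(c)\le0$ and some $g_j(a)>0$. If $g_j(a)\le0$, then $g_j\le0$ throughout $[a,c]$. If $g_j(a)>0$, then $g_j(t)\le0$ on $[a,c]$ exactly when $t$ is at least the root of $g_j$. The right side of (4) is the largest of these roots, so by $(*)$ it is the least feasible deadline in $[a,c]$. No deadline below $a$ is feasible, since $a$ is not. ∎

### D. Time Complexity

The complete algorithm is as follows.

1. Sort the processes by SF, and sort $K$.
2. If $t_{\rm lo}$ passes $(*)$, set $t^*=t_{\rm lo}$. Otherwise find $a$ and $c$ by binary search and compute $t^*$ from (4).
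3. With $t=t^*$, form the assignment of Lemma 1 and the schedule of Lemma 2.

Step 1 costs $O(N\log N)$, since $|K|\le2N+2$.

The vectors $v^{j-1}$ and $v^j$ differ only in coordinate $j$. One $O(N)$ pass therefore computes all the values $X(v^j)$, $Y(v^j)$ and $g_j(t)$ for a given $t$. Step 2 makes $O(\log N)$ such passes.

Step 3 needs one more pass for the assignment. Each of the at most $2N$ intervals in Lemma 2 has length at most $t$, so it gives at most two pieces. Keeping the current core and time at both ends of the occupied interval, we list all pieces in $O(N)$ operations.

The total is $O(N\log N)$. The last assertion of the Theorem is the regularity of the assignment. This proves the Theorem. ∎

## 4. WORKED EXAMPLES

### A. The Processes of Table 1

Here $K=\{6,9,12,23\}$, and the search ends with $a=6$ and $c=9$.

| | $g_0$ | $g_1$ | $g_2$ | $g_3$ | $g_4$ |
|---|---|---|---|---|---|
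| $t=6$ | $3/2$ | $5$ | $2$ | $-1$ | $-6$ |
| $t=9$ | $-6$ | $-10$ | $-7$ | $-7$ | $-9$ |
| Root in $[6,9]$ | $33/5$ | $7$ | $20/3$ | none | none |

Table 2: The data for formula (4).

The largest root is $t^*=7$, and Lemma 1 gives $x=(2/3,\,5/6,\,0)$. By Lemma 2, the big core runs $P_2$ on $[0,5)$ and $P_1$ on $[5,7)$. The small core runs $P_3$ on $[0,2)$, $P_1$ on $[2,5)$ and $P_2$ on $[5,7)$.

### B. Fewer Processes than Cores

Take $B=1$, $S=2$, and two processes with $b_k=1$ and $s_k=2$. Formula (4) gives $t^*=4/3$, attained by swapping the processes at time $2/3$. The separate rule of [1] for $N<B+S$ keeps each process on its own core and finishes at time $2$. Migration thus matters in this range too, and the Theorem covers it with no extra argument.

## 5. CONCLUSIONS AND FUTURE WORK

In the model of Chen and Tsay, an optimum big-small schedule follows from one family of inequalities, one wrap-around layout and one interpolation. The same argument covers all core counts and SF values, needs only sorted arrays, and removes the number of cores from the running time.

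The proof uses the restriction to two core types twice: to order the processes by a single ratio, and to grow the layout in two directions. We do not know an equally short argument for three types. Program phases and migration costs lie outside the model and are not treated here.
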